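# The Pairwise Bound for Rectilinear Minimax Location Problems With Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

Dearing's pairwise lower bound solves the one-facility minimax problem with increasing costs in the rectilinear plane and on a tree. Its error in rectilinear $R^n$ is measured by the least factor $\gamma_n$ by which pairwise intersecting balls, of arbitrary radii, must be expanded to have a common point. It is shown that $\gamma_n\le 2-2/n$ for every even $n$, and the same bound is obtained for products of $n$ trees. For all sufficiently large $n$ it is shown that $\gamma_n\le 2-2/h$, where $h=4\lfloor (n+1)/4\rfloor$, with equality if and only if a Hadamard matrix of order $h$ exists. This inequality was known for equal radii. For unequal radii it fails when $n=5$.

Key words: Expansion constant; facility location; Hadamard matrices; minimax; rectilinear distance.

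## 1. Introduction

In a minimax location problem a new facility is placed so that the largest cost of reaching an existing facility is as small as possible. Dearing [3] allowed each existing facility its own continuous increasing cost function. He obtained a lower bound $B$ by considering the facilities two at a time, and proved that $B$ is the optimal value in the rectilinear plane and on a tree network. He also showed by example that this fails in $R^3$.

This paper asks what replaces that theorem in $R^n$. The answer is governed by the expansion constant $\gamma_n$ of the rectilinear norm. For arbitrary costs, the level $B$ can be met once distances are divided by $\gamma_n$. For nonnegative concave costs, $\gamma_n$ is exactly the worst ratio of the optimal value to $B$. Dearing's planar theorem is the statement $\gamma_2=1$. With $h=4\lfloor(n+1)/4\rfloor$, we prove the following.

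* For every even $n$, $\gamma_n\le2-2/n$ (Property 1). The bound also holds on a product of $n$ trees (Property 4), so both of Dearing's cases are included.
* For all sufficiently large $n$, $\gamma_n\le2-2/h$, with equality if and only if there is a Hadamard matrix of order $h$ (Property 3). This is the main result. The threshold on $n$ is absolute but very large.
* Some restriction on $n$ is necessary, since $\gamma_5\ge35/23>3/2$ (Property 2).

Expansion constants are due to Grünbaum [5], [6], who proved the bound $2n/(n+1)$ for every norm on $R^n$. We know of no better previous bound on $\gamma_n$ for $n\ge3$.

More is known when all facilities have the same cost function. The radii are then equal, and the corresponding constant is Jung's, normalized here as twice the ratio of radius to diameter. Bohnenblust [2] bounded it by $2n/(n+1)$. For the rectilinear norm, Dol'nikov [4] showed that this value is attained exactly when a Hadamard matrix of order $n+1$ exists, and proved the bound $2-2/n$ for even $n$. Li [7] recently proved the bound $2-2/h$ in the remaining dimensions $n\ge5$, settling a conjecture of Ivanov recorded in [1].

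Properties 1 and 3 remove the assumption of equal radii from the last two bounds, the latter for large $n$. Property 2 shows that it cannot be removed from Li's theorem in every dimension. For large $n$ we also show that Li's sufficient condition for equality, the existence of a Hadamard matrix of order $h$, is necessary.

Several tools are borrowed. The reduction to sign vectors in Lemma 1 and the Hadamard examples are classical; see [4], [7]. Tamir and Mitchell [8] compared median costs with matchings. Testing the distances against a column of signs and using inner products modulo 4 both occur in [7].

## 2. Formulation and Analysis

Let $P_1,\dots,P_m$ be points of $R^n$, and let $d(X,Y)=\|X-Y\|=\sum_c|X_c-Y_c|$. Given continuous, strictly increasing functions $f_i$ on $[0,\infty)$, the function to be minimized is
$$f(X)=\max_i f_i[d(X,P_i)].$$
Dearing's bound is
$$B=\max_{i,j}\ \min_X\ \max\{f_i[d(X,P_i)],\,f_j[d(X,P_j)]\}.$$
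In [3] it is expressed as the largest of those numbers $(f_i^{-1}+f_j^{-1})^{-1}[d(P_i,P_j)]$ that are defined.

Put $r_i=\sup\{t:f_i(t)\le B\}$. The balls with centers $P_i$ and radii $r_i$ meet in pairs, so
$$d(P_i,P_j)\le r_i+r_j\quad\text{for all } i,j. \tag{1}$$
A facility with $r_i=\infty$ imposes no condition at level $B$. If some $r_s=0$, then $f(P_s)=B$. We therefore study finite families of points and positive finite radii satisfying (1), which we call *systems*. For a system define
$$\mu=\min_X\max_i d(X,P_i)/r_i ,$$
and let $\gamma_n$ be the supremum of $\mu$ over all systems in $R^n$. Taking for $X$ a center of least radius gives $\gamma_n\le2$. Appending a zero coordinate gives $\gamma_n\le\gamma_{n+1}$.

**REMARK 1:** If $g\ge1$ and $\mu\le g$, then some $X$ satisfies $f_i[d(X,P_i)/g]\le B$ for all $i$. If the $f_i$ are also nonnegative and concave, then $f_i(t)\le gf_i(t/g)$, and so
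$$B\le\min f\le gB .$$
Conversely, any system with the costs $f_i(t)=t/r_i$ has $B\le1$ and $\min f=\mu$. Hence $\gamma_n$ is the least $g$ for which the displayed inequality holds for all nonnegative concave costs.

We begin with the optimality condition.

**LEMMA 1:** *Suppose the minimum defining $\mu$ is attained at the origin. Then there are $k\le n+1$ facilities, possibly with repetitions and relabeled $1,\dots,k$, affinely independent vectors $u_i\in\{-1,1\}^n$, and weights $\lambda_i>0$ such that*
$$\sum\lambda_i=1,\qquad\sum\lambda_iu_i=0,\qquad u_i\cdot P_i=\|P_i\|=\mu r_i. \tag{2}$$

PROOF: The function being minimized is the maximum of the affine functions $u\cdot(P_i-X)/r_i$, with $u\in\{-1,1\}^n$. The vectors $u$ of the functions active at the origin have $0$ in their convex hull. Otherwise a small move in a separating direction would lower the maximum. Now apply Carathéodory's theorem.

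It follows that *$\gamma_n$ is attained when $\gamma_n>1$.* Indeed, take systems with $\mu\to\gamma_n$, retain only the facilities in (2), and scale so that $\sum\lambda_ir_i=1$. There are finitely many choices of the $u_i$, and they determine $\lambda$. Along a subsequence these data are constant and the $P_i$ and $r_i$ converge. In the limit, for every $X$,
$$\sum\lambda_id(X,P_i)\ge\sum\lambda_iu_i\cdot(P_i-X)=\gamma_n .$$
No limiting radius $r_s$ is zero, since $X=P_s$ would make the left side at most 1. So the limit is a system with $\mu=\gamma_n$.

The next lemma constructs a fractional matching that is large on all cuts at once. Write $\lambda(A)=\sum_{i\in A}\lambda_i$, and put
$$g(k)=2-\frac1{\lfloor k/2\rfloor}\qquad(k\ge2).$$

**LEMMA 2:** *Let $\lambda_1,\dots,\lambda_k$ be positive with sum 1, where $k\ge2$. There are numbers $w_{ij}=w_{ji}\ge0$, $i\ne j$, such that $\sum_{j\ne i}w_{ij}\le\lambda_i$ for all $i$ and*
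$$w(A):=\sum_{i\in A,\,j\notin A}w_{ij}\ \ge\ \lambda(A)/g(k)\quad\text{whenever }\lambda(A)\le\tfrac12 .$$

PROOF: If some $\lambda_s\ge\frac12$, take $w_{is}=\lambda_i$ for $i\ne s$ and all other weights zero. So assume that every $\lambda_i<\frac12$. It suffices to find nonnegative weights with row sums $\alpha\lambda_i$ and with $w(A)\ge\beta\lambda(A)$, where $0<\alpha\le g(k)\beta$, and then to divide by $\alpha$.

Write $L=\lambda(A)\le\frac12$. For numbers $y_i\ge0$ with sum $Y$, the weights $y_i\lambda_j+y_j\lambda_i$ have
$$\text{row sums }\ y_i(1-2\lambda_i)+Y\lambda_i,\qquad w(A)=LY+(1-2L)y(A).$$
We use this in two ways.

*First construction.* Take $y_i=\phi(\lambda_i)$, where $\phi(t)=t/(1-2t)$ is convex on $[0,\frac12)$. Then $\alpha/\beta=1+1/Y$.

*Second construction.* Let $b$ be the indicator of a set $I$ of odd size $\kappa\ge3$. Take $y_i\ge b_i$ and
$$w_{ij}=y_i\lambda_j+y_j\lambda_i-b_ib_j/(\kappa-1).$$
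With $a=|A\cap I|$ we have
$$(1-2L)a-\frac{a(\kappa-a)}{\kappa-1}\ge-\frac{L(\kappa+1)}2 .$$
Indeed, both sides are linear in $L$. At $L=0$ the inequality says $a(a-1)\ge0$. At $L=\frac12$ it says $a(\kappa-a)\le(\kappa^2-1)/4$, which holds because $\kappa$ is odd. These weights therefore have
$$\text{row sums }\ y_i(1-2\lambda_i)+Y\lambda_i-b_i,\qquad w(A)\ge L\Big(Y-\frac{\kappa+1}2\Big). \tag{3}$$
Their nonnegativity must be checked in each application.

If $k$ is even, the first construction has $Y\ge k\phi(1/k)=k/(k-2)$, so $\alpha/\beta\le2-2/k=g(k)$.

Let $k$ be odd, so that $g(k)=2(k-2)/(k-1)$. Order the weights as $\lambda_1\le\dots\le\lambda_k$ and put $\tau=\lambda_1+\lambda_2$. There are three cases. The first always applies when $k=3$.

1. $\tau\ge1/(k-1)$. Use the second construction with $\kappa=k$ and all $y_i=1$. Then $w_{ij}=\lambda_i+\lambda_j-1/(k-1)\ge0$, and (3) gives $\alpha=k-2$ and $\beta=(k-1)/2$.

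2. $k\ge5$ and $z:=\lambda_1+\dots+\lambda_4\le2/(k-2)$. Use the first construction. By convexity,
$$Y\ge4\phi(z/4)+(k-4)\phi\big((1-z)/(k-4)\big).$$
The right side is convex in $z$, with its minimum at $4/k\ge2/(k-2)$. It is therefore at least its value at $z=2/(k-2)$, which is $(k-1)/(k-3)$. Hence $1+1/Y\le g(k)$.

3. $k\ge5$, $\tau<1/(k-1)$ and $z>2/(k-2)$. Use the second construction with $I=\{3,\dots,k\}$ and $y_i=b_i/(1-2\lambda_i)$. For $i\in I$ we have $y_i\ge1/(1-\tau)$. So for distinct $i,j\in I$,
$$y_i\lambda_j+y_j\lambda_i\ge\frac{2/(k-2)-\tau}{1-\tau}\ge\frac1{k-3},$$
the last step being equivalent to $\tau\le1/(k-2)$. Thus all $w_{ij}\ge0$. By (3), $\alpha=Y$ and $\beta=Y-(k-1)/2$. The inequality of the arithmetic and harmonic means gives
$$Y\ge\frac{(k-2)^2}{k-4+2\tau}\ge\frac{(k-1)(k-2)}{k-3},$$
and so $\alpha/\beta\le g(k)$. The lemma follows.

**PROPERTY 1:** *A system of $m\ge2$ facilities in $R^n$ has $\mu\le g(\min\{m,n+1\})$. In particular, $\gamma_n\le2-2/n$ for even $n$.*

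PROOF: Assume $\mu>0$. Apply Lemma 1 and add together the weights of repeated facilities. This leaves $k\le\min\{m,n+1\}$ facilities.

For a coordinate $c$ and a real number $z$, let $A_{cz}$ be the set of these $i$ for which $z$ lies strictly between $0$ and $P_{ic}$. By (2), $\lambda(A_{cz})\le\frac12$. Some $A_{cz}$ is nonempty, so $k\ge2$. Summed over $c$, the length of the set of $z$ with $i\in A_{cz}$ is $\|P_i\|$. The length of the set on which $A_{cz}$ contains exactly one of $i,j$ is $d(P_i,P_j)$. Lemma 2 and (1) now give
$$\mu\sum\lambda_ir_i=\sum_c\int\lambda(A_{cz})\,dz\le g(k)\sum_{i<j}w_{ij}\,d(P_i,P_j)\le g(k)\sum\lambda_ir_i .$$
Since $g$ is nondecreasing, the result follows.

**REMARK 2:** Let $\nu$ be even. Consider a $\nu\times n$ matrix of signs whose columns sum to zero and whose rows are equidistant. The common distance is $n\nu/(\nu-1)$, and every $X$ has average distance at least $n$ from the rows. With radii equal to half the common distance, the rows form a system with $\mu\ge2-2/\nu$.

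Taking all columns with sum zero, and repeating a point if $m$ is odd, shows that $g(m)$ is the best dimension-free bound for every $m\ge2$.

Alternatively, take a Hadamard matrix of order $h$, that is, a square matrix of signs with orthogonal rows. Normalize its first column to ones and delete that column. This gives $\gamma_n\ge2-2/h$ for all $n\ge h-1$. By Property 1, $\gamma_{h-1}=\gamma_h=2-2/h$ whenever such a matrix exists and $h\ge2$.

## 3. The Rectilinear Distance Problem in Higher Dimensions

There remain the dimensions $n\equiv1,2\pmod4$. Li [7] proved that $\mu\le3/2$ for all systems with equal radii in $R^5$ and $R^6$. One different cost function is enough to exceed this value.

**PROPERTY 2:** $\gamma_5\ge35/23>3/2$.

PROOF: Take
$$P_1=(0,0,0,0,0),\quad P_2=(0,2,1,1,1),\quad P_3=(2,0,1,1,1),$$
$$P_4=(2,2,1,0,0),\quad P_5=(2,2,0,1,0),\quad P_6=(2,2,0,0,1),$$
with $r_1=3$ and all other radii equal to 2. The distances from $P_1$ are 5, and the other distances are at most 4, so (1) holds.

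Give the points the weights $3,2,2,1,1,1$. In every coordinate, each of the two values carries weight 5. The weighted sum of distances from any $X$ is therefore at least $5(2+2+1+1+1)=35$. The weighted sum of the radii is 23.

In high dimensions unequal radii cannot exceed the Hadamard value.

**PROPERTY 3:** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $h=4\lfloor(n+1)/4\rfloor$,*
$$\gamma_n\le2-2/h .$$
*Equality holds if and only if a Hadamard matrix of order $h$ exists.*

Since $\gamma_n$ is nondecreasing and attained, Remark 2 reduces Property 3 to the following statement.

> If $h$ is a large multiple of 4, $n=h+2$, and a system in $R^n$ has $\mu\ge2-2/h$, then $\mu=2-2/h$ and a Hadamard matrix of order $h$ exists.

We fix such a system and prove three lemmas. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform over all such systems.

Take the data of Lemma 1, and call its indices *rows* and the coordinates *columns*. The symbol $E$ denotes expectation over independent rows $i,j,\dots$, each drawn with probabilities $\lambda$. Each column of signs takes each value with probability $\frac12$, and $u_{ic}P_{ic}=|P_{ic}|$.

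By Property 1, $\mu<2$. Scale the system so that $(2-\mu)Er_i=1$, and put $D=2Er_i$. Then
$$\mu=2-2/D,\qquad E\|P_i\|=D-1,\qquad t:=D-h\ge0 .$$
Define the deviations of the radii and the slacks in (1) by
$$\rho_i=r_i-D/2,\qquad\sigma_{ij}=r_i+r_j-d(P_i,P_j)\ge0 .$$
Thus $E\rho_i=0$ and $\sigma_{ii}=D+2\rho_i$.

Next write
$$P_{ic}=\beta_c+x_cu_{ic}+e_{ic},$$
where $\beta_c+x_cu_{ic}$ is the conditional mean of $P_{ic}$ given $u_{ic}$. Then $x_c=E|P_{ic}|\ge0$ and $\sum x_c=D-1$. Put
$$\eta_c=1-x_c,\qquad\varepsilon_i=\sum_c|e_{ic}|,\qquad v_c=E|e_{ic}|,\qquad v=\sum_cv_c=E\varepsilon_i ,$$
so that $\sum\eta_c=3-t$. Finally let
$$N_{ij}=1+u_i\cdot u_j,\qquad Q_{ij}=\sum_c\eta_cu_{ic}u_{jc},\qquad W_c=E[\sigma_{ij}\mid u_{ic}=1,\ u_{jc}=-1].$$

**LEMMA 3:** *We have $E\sigma_{ij}\le1$ and $E|\rho_i|=o(1)$. Moreover, for all columns $c$ and rows $i,j$,*
$$\eta_c\ge W_c+(v-v_c)/2, \tag{4}$$
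$$|\sigma_{ij}-(N_{ij}-Q_{ij}+\rho_i+\rho_j)|\le\varepsilon_i+\varepsilon_j. \tag{5}$$

PROOF: For fixed $i$, $E_j\,d(P_i,P_j)\ge E_j\,u_j\cdot(P_j-P_i)=D-1$. Hence
$$0<\lambda_i(D+2\rho_i)\le E_j\sigma_{ij}\le1+\rho_i .$$
This gives $E\sigma_{ij}\le1$. Since the number of rows is $E(1/\lambda_i)$, it also gives
$$n+1\ge E\,\frac{D+2\rho_i}{1+\rho_i}=D+(D-2)\,E\,\frac{\rho_i^2}{1+\rho_i}.$$
By the Cauchy–Schwarz inequality and $E(1+\rho_i)=1$, we obtain $(E|\rho_i|)^2\le3/(h-2)$.

To prove (4), consider a column $b$. Given $u_{ib}\ne u_{jb}$, the mean of $|P_{ib}-P_{jb}|$ is $2x_b$. Given $u_{ib}=u_{jb}$, it is the mean of $|e_{ib}-e_{jb}|$, which is at least $v_b$ by Jensen's inequality. So
$$E|P_{ib}-P_{jb}|\ge x_b+v_b/2 .$$

Conditioning on $u_{ic}=1$, $u_{jc}=-1$ cannot lower this mean. For suppose that coordinate $b$ exceeds a given threshold with probabilities $\pi$ and $\pi'$ on the two halves of column $c$, and let $\bar\pi=(\pi+\pi')/2$. Then
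$$\pi(1-\pi')+\pi'(1-\pi)\ge2\bar\pi(1-\bar\pi),$$
and we integrate over thresholds. For $b=c$ the conditional mean is $2x_c$. The conditional mean of $r_i+r_j$ is $D$. Therefore
$$W_c\le D-2x_c-\sum_{b\ne c}(x_b+v_b/2),$$
which is (4).

Lastly, $d(P_i,P_j)$ differs by at most $\varepsilon_i+\varepsilon_j$ from
$$\sum_cx_c(1-u_{ic}u_{jc})=D-N_{ij}+Q_{ij}.$$
This is (5), and the lemma is proved.

By (4), every $\eta_c\ge0$. So $Q$ is positive semidefinite and $|Q_{ij}|\le3$.

Call a pair of rows *far* if their signs differ in at least $n/4$ columns, and put $Z=E[\sigma_{ij}\mathbf 1_{\rm far}]$. Note that $W_c=2E[\sigma_{ij}\mathbf 1\{u_{ic}\ne u_{jc}\}]$. If a set $C$ omits at most $n/12$ columns, then every far pair differs in at least $n/6$ columns of $C$. Summing (4) over such a set gives
$$\sum_{c\in C}\eta_c\ge\frac n3\,(Z+v). \tag{6}$$
In particular, $Z+v\le9/n$. We shall prove an opposite inequality in which the factor $n$ is absent.

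Let $\chi_i=\prod_cu_{ic}$. If rows $i$ and $j$ differ in $a$ signs, then $N_{ij}=h+3-2a$ and $\chi_i\chi_j=(-1)^a$. Hence
$$\chi_i\chi_jN_{ij}\equiv3\pmod 4. \tag{7}$$

Fix $\delta=1/30$. Call a pair of rows *regular* if it is far and $|N_{ij}-Q_{ij}|\le\delta$. By (7), a regular pair has $N_{ij}\in\{3,-1\}$ if $\chi_i=\chi_j$, and $N_{ij}\in\{1,-3\}$ otherwise. Call a quadruple of rows *good* if its six pairs are regular and their values $N_{ij}$ have sum at most $-6$.

**LEMMA 4:** *We have $E|u_i\cdot u_j|=O(1)$, and a random pair is regular with probability $1-o(1)$. For large $n$, a random quadruple is good with probability at least $p=10^{-12}$.*

PROOF: By (5), $E|N_{ij}|\le E\sigma_{ij}+3+2E|\rho_i|+2v=O(1)$. A pair that is not far has $u_i\cdot u_j>n/2$, so such pairs have probability $O(1/n)$. Again by (5),
$$E[\,|N_{ij}-Q_{ij}|\mathbf 1_{\rm far}]\le Z+2E|\rho_i|+2v=o(1).$$
Markov's inequality gives the second assertion.

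Now draw $L=1000$ independent rows. The sum $S$ of $Q_{ij}$ over all $L^2$ ordered pairs of draws is nonnegative. Its mean is $(3-t)L$, because $Eu_i=0$. So with probability at least $\frac12-o(1)$, we have $S\le6L$ and all pairs of distinct draws are regular. We claim that such a sample contains a good quadruple.

Suppose not. Then the graph of pairs with $N_{ij}=-1$ has no complete subgraph on four vertices. The graph of pairs with $N_{ij}=-3$ has no 4-cycle, since the vertices of such a cycle would give a sum at most $-12+6$.

Let $L_1$ and $L_2$ be the numbers of draws with $\chi=1$ and $\chi=-1$. By Turán's theorem, applied in each class, the first graph has at most $(L_1^2+L_2^2)/3$ edges. By the standard bound for graphs without 4-cycles, the second has at most $L^{3/2}$ edges. The sum of $N_{ij}$ over ordered pairs of distinct draws is therefore at least
$$3(L_1^2+L_2^2-L)-\tfrac83(L_1^2+L_2^2)+2L_1L_2-8L^{3/2}\ \ge\ \tfrac13L^2-3L-8L^{3/2}.$$
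Thus $S\ge0.3L^2-3L-8L^{3/2}>6L$, a contradiction.

The sample has fewer than $L^4/24$ four-element subsets, so a union bound completes the proof.

For a quadruple $T$, let $\rho(T)$, $\varepsilon(T)$ and $s_c(T)$ be the sums of $\rho_i$, $\varepsilon_i$ and $u_{ic}$ over its rows. Put
$$\theta(T)=\sum_c\eta_cs_c(T)^2 .$$

**LEMMA 5:** *If $T$ and $T'$ are good, and the sixteen pairs between them are regular, then*
$$\sum_{i\in T,\,j\in T'}\sigma_{ij}+8\varepsilon(T)+8\varepsilon(T')\ \ge\ \frac{16t}3+\frac{\theta(T)+\theta(T')}6. \tag{8}$$

PROOF: The sum of $Q_{ij}$ over the six pairs of $T$ is $\theta(T)/2-6+2t$. It is at most $-6+6\delta$, so $\theta(T)\le12\delta$. Summing (5) over these six pairs, and using $\sigma_{ij}\ge0$, gives
$$\rho(T)\ge2t/3+\theta(T)/6-\varepsilon(T). \tag{9}$$
The same statements hold for $T'$.

Over the sixteen pairs between $T$ and $T'$,
$$\Big|\sum Q_{ij}\Big|=\Big|\sum_c\eta_cs_c(T)s_c(T')\Big|\le\frac{\theta(T)+\theta(T')}2\le12\delta .$$
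The integer $\sum N_{ij}$ over these pairs thus has absolute value at most $28\delta<1$, and is zero. Summing (5) over them gives
$$\sum\sigma_{ij}\ge-\frac{\theta(T)+\theta(T')}2+4\rho(T)+4\rho(T')-4\varepsilon(T)-4\varepsilon(T').$$
Substitution of (9) yields (8).

PROOF OF PROPERTY 3: There are three steps.

1\. *The inequality.* Let $T$ and $T'$ be independent random quadruples, each conditioned to be good, and write $E'$ for expectation over them. The density $\psi$ of $T$, relative to four independent rows, is symmetric and at most $1/p$. So
$$E's_c(T)^2=4+12\omega_c,\qquad\text{where }\ \omega_c=E[\psi(i,j,j',j'')u_{ic}u_{jc}].$$
By the Cauchy–Schwarz inequality and Lemma 4,
$$\sum_c\omega_c^2\le\sum_cE_{j,j',j''}\big(E_i\,\psi(i,j,j',j'')u_{ic}\big)^2\le p^{-2}E|u_i\cdot u_{i'}|=O(1).$$
Hence the set $C=\{c:|\omega_c|\le\frac16\}$ omits only $O(1)$ columns, and $E's_c(T)^2\ge2$ for $c\in C$.

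Let $F$ be the event that the sixteen pairs between $T$ and $T'$ are regular. Each such pair has density at most $p^{-2}$ relative to a random pair, so $F$ has probability $1-o(1)$. Since $s_c^2\le16$, for large $n$ we have $E'[s_c(T)^2\mathbf 1_F]\ge1$ for all $c\in C$, and likewise for $T'$.

Multiply (8) by $\mathbf 1_F$ and take expectations. Regular pairs are far, so
$$\frac{16Z}{p^2}+\frac{64v}p\ \ge\ \frac{16t}3\Pr(F)+\frac13\sum_{c\in C}\eta_c .$$
By (6), the left side is at most $192\,n^{-1}p^{-2}\sum_{c\in C}\eta_c$. For large $n$ this forces $t=0$ and $\eta_c=0$ for all $c\in C$. Then $v=0$ by (6). In particular, $\mu=2-2/h$.

2\. *A matrix with orthogonal rows.* Enlarge $C$ to the set of all columns with $\eta_c=0$. Since $v=0$, (5) becomes
$$\sigma_{ij}=N_{ij}-Q_{ij}+\rho_i+\rho_j=1+\sum_bx_bu_{ib}u_{jb}+\rho_i+\rho_j. \tag{10}$$
Put two rows in the same *block* if their signs agree on $C$. By (4), $W_c=0$ for $c\in C$. So $\sigma_{ij}=0$ for rows in different blocks.

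Let $\Gamma_{bc}=E\,u_{ib}u_{ic}$. By (10), $W_c=1-\sum_bx_b\Gamma_{bc}^2$. For $c\in C$ we have $x_c=1$, and hence $x_b\Gamma_{bc}=0$ for all $b\ne c$. In particular, the columns of $C$ and the constant 1 are orthonormal with respect to $\lambda$. They are constant on blocks, so the number $M$ of blocks satisfies
$$M\ge|C|+1=h-O(1).$$

For $c\in C$, (10) gives $E_j[\sigma_{ij}u_{jc}]=u_{ic}+E_j[\rho_ju_{jc}]$. Because $\sigma$ vanishes between blocks, the same quantity equals $u_{ic}E_j\sigma_{ij}=u_{ic}(1+\rho_i)$. Thus $\rho$ is a multiple of every column in $C$. These columns are orthogonal, so $\rho=0$.

Choose one row from each block. On these $M$ rows, $\sigma=hI$ and $Q_{ii}=3$. For distinct chosen rows $Q_{ij}=N_{ij}$, so $\chi_i\chi_jQ_{ij}\in\{3,-1\}$ by (7).

We use an elementary fact. Vectors of squared length 3 with mutual inner products in $\{3,-1\}$ take at most four distinct values, and four distinct values sum to zero. This holds because the sum of $q$ distinct values has squared length $q(4-q)$.

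Apply it to the vectors $\chi_iu_i$ of the chosen rows, restricted to the columns outside $C$, with the inner product weighted by $\eta$. Two distinct values differ on columns of total $\eta$-weight 2. Group the columns outside $C$ into classes that agree up to sign on the chosen rows. The possibilities are as follows.

* With one value, there is one class, of $\eta$-weight 3.
* With two values, there are two classes, of weights 1 and 2.
* With three values, the columns singling out a given value have weight 1. These three classes exhaust the total weight.
* With four values, every column splits them two against two. Each of the three splittings has weight 1.

So there are at most three classes. As $x_c=1-\eta_c$, each class has a nonnegative integer total $x$-weight. Replace each class by that many copies of one of its columns, and adjoin the columns of $C$ and a column of ones. The result is a matrix $A$ of signs with $M$ rows and $1+\sum x_c=h$ columns. By (10), $AA^{\mathsf T}=hI$.

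If a column $z$ occurred twice in $A$, then $hM=z^{\mathsf T}AA^{\mathsf T}z\ge2M^2$. This is impossible for large $n$, since $M>h/2$. Each class therefore supplies at most one column, and
$$h\ge M\ge|C|+1\ge h-3 .$$

3\. *Completion.* The remaining step is a small case of known completion theorems (see Verheiden [9]); we include the argument. Put $\kappa=h-M\le3$. The matrix $G=hI-A^{\mathsf T}A$ is positive semidefinite of rank $\kappa$. Its diagonal entries equal $\kappa$, and all its entries are integers congruent to $\kappa$ modulo 2.

It suffices to realize $G$ as the Gram matrix of vectors in $\{-1,1\}^\kappa$. Appending these vectors to the columns of $A$ then gives a Hadamard matrix of order $h$.

For $\kappa\le1$ this is immediate. For $\kappa=2$, any two vectors of a Gram representation in the plane are orthogonal or equal up to sign, so we may use $\pm(1,1)$ and $\pm(1,-1)$.

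For $\kappa=3$ we have $M\equiv1\pmod4$. Negate columns of $A$ so that each has an even number of negative entries. The inner products of the columns are then $1$ modulo 4, so the entries of $G$ lie in $\{3,-1\}$. By the elementary fact above, we may use $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. This completes the proof of Property 3.

**COROLLARY:** *Let $n\ge n_0$ and $h=4\lfloor(n+1)/4\rfloor$. For all continuous increasing costs in $R^n$, some $X$ satisfies $f_i[d(X,P_i)/(2-2/h)]\le B$ for every $i$. If the costs are also nonnegative and concave, then*
$$B\le\min f\le(2-2/h)B .$$
*The last factor is best possible if and only if a Hadamard matrix of order $h$ exists. This equivalence remains true if only the identity cost function is allowed.*

The last sentence holds because the examples of Remark 2 have equal radii. Hadamard matrices exist, for instance, when $h$ is a power of 2, and for large such $h$ we obtain $\gamma_{h-1}=\gamma_h=\gamma_{h+1}=\gamma_{h+2}=2-2/h$.

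## 4. Minimax Problems on a Product of Tree Networks

Let $T_1,\dots,T_n$ be finite tree networks, each including all points along its edges. Give $T_1\times\dots\times T_n$ the sum of the $n$ tree distances. The definitions of $B$, of a system and of $\mu$ carry over, as does the passage from $\mu$ to costs in Remark 1.

**PROPERTY 4:** *A system of $m\ge2$ facilities in a product of $n$ trees has $\mu\le g(\min\{m,n+1\})$. In particular, $\min f=B$ for all continuous increasing costs when $n\le2$.*

PROOF: Assume $\mu>0$. Let $X^*$ attain $\mu$, and call $i$ active if $d(X^*,P_i)=\mu r_i$. A *branch* is a component of some $T_c\setminus\{X_c^*\}$. For a branch $b$ of $T_c$, put $a_{ib}=1$ if $P_{ic}\in b$, and $a_{ib}=-1$ otherwise.

We claim that some probability vector $\lambda$ on the active facilities gives every branch weight at most $\frac12$. If not, the minimax theorem provides numbers $y_b\ge0$ with $\sum_by_ba_{ib}>0$ for every active $i$.

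In each tree choose a branch with the largest $y_b$. Let $\xi_c$ be the positive part of this $y_b$ minus the sum of the others in that tree. Move $X_c^*$ into the chosen branch at speed $\xi_c$. The distance to $P_{ic}$ initially decreases at rate $\xi_c$ if $P_{ic}$ is in that branch, and at rate $-\xi_c$ otherwise. In either case the rate is at least the sum of $y_ba_{ib}$ over the branches of $T_c$. Hence all active distances decrease, contradicting the optimality of $X^*$. The claim follows.

Choose $\lambda$ to be a vertex of the polytope of such probability vectors. In each tree at most two branches have weight exactly $\frac12$. If there are two, they carry all the weight, so on the support of $\lambda$ their equations are equivalent, given $\sum\lambda_i=1$. Each tree thus contributes at most one independent equation, and the support has at most $n+1$ elements.

For $z\in T_c$, let $A_{cz}$ be the set of $i$ in the support such that $z$ is interior to the path from $X^*_c$ to $P_{ic}$. The corresponding points $P_{ic}$ lie in one branch, so $\lambda(A_{cz})\le\frac12$. The calculation in the proof of Property 1 now applies, with $d(X^*,P_i)$ in place of $\|P_i\|$. This proves the property.

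The proof of Property 3 gives an effective but very large $n_0$, and Property 2 shows that $n_0>5$. We have not determined $\gamma_n$ for $5\le n<n_0$ with $n\equiv1,2\pmod4$, and we do not know whether $\gamma_5=35/23$. In those dimensions Property 1 is the best upper bound proved here.
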